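# Common Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two agents learn a parameter from finitely many private signals, drawn independently over time but correlated across agents. Cripps, Ely, Mailath and Samuelson showed that the parameter becomes approximate common knowledge. We give a short proof that diagonalizes one symmetric matrix and then applies Chebyshev's inequality. The proof needs no support assumption, and it extends to the case in which only one agent's signal set is finite.

## 1 Introduction

An agent who sees enough independent signals about a parameter becomes nearly certain of its value. For two agents who must coordinate, near certainty may not suffice. Each must also be confident that the other is confident, and so on, and Rubinstein's (1989) email game shows that this hierarchy can unravel.

When does learning extend to the whole hierarchy? Cripps, Ely, Mailath and Samuelson (2006, Proposition 3; published version 2008), henceforth CEMS, show that it does whenever signals are finite and independently and identically distributed over time. The difficulty is to find a set of typical histories such that an agent inside it, even at its edge, is confident that the other agent is inside too.

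We choose coordinates in which this problem is one-dimensional. In each coordinate, the other agent's sample average is $\lambda$ times one's own, plus noise. If $|\lambda|<1$, there is room for the noise. If $|\lambda|=1$, there is no noise. A cube in these coordinates is therefore the set we need.

Three lines of work are closest to ours.

**Contraction Arguments.** CEMS view iterated expectations of signal frequencies as a Markov chain. They split the chain into recurrent classes, take a power that contracts on each class, and intersect a family of events with shrinking radii. Frick, Iijima and Ishii (2023) build the contraction from relative entropy, and also obtain the exact rate of common learning. Both constructions must be adapted to the signal profiles that have probability zero. Cripps (2024) gives a simpler argument, based on Dobrushin's coefficient, at the cost of assuming that every pair of signals has positive probability. The last two papers allow many agents, and Cripps allows unidentified parameters. We do not pursue rates or these extensions. We prove the two-agent theorem in full, keeping CEMS's plan of finding an evident event of typical histories. We need no recurrent classes, no contraction estimate for distributions, and only one radius.

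**Canonical Correlations.** Our coordinates are the classical canonical variables of Hirschfeld (1935) and Lancaster (1958). The link between a canonical correlation of one and a commonly observed variable is also classical (see Witsenhausen (1975)). The Markov representation of iterated expectations is due to Samet (1998), and Golub and Morris (2017) use a chain on the union of the agents' signals, as we do. Our contribution is to observe that these coordinates reduce the theorem to a scalar estimate.

**Networks.** Rospuskova, Tamuz and Zhang (2026) study common learning among neighbors who see overlapping samples. Their argument has a related dichotomy: the part of a large test region that a neighbor does not see is either empty or big enough to be predictable.

Section 2 sets out the model and Section 3 contains the entire proof. Section 4, which is not needed for the main result, treats infinite signal sets.

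## 2 The Framework

### 2.1 A Model with Two Learners

A parameter $\theta$ is drawn from a finite set $\Theta$, with prior probabilities $p^\theta>0$. In each period $t=0,1,\dots$, agent $n\in\{1,2\}$ privately observes a signal $x_{nt}\in X_n$. We write $n'$ for the other agent, and label signals so that $X_1$ and $X_2$ are disjoint. Agent $n$'s history at time $t$ is $h_{nt}=(x_{n0},\dots,x_{n,t-1})$.

A state consists of a parameter and a sequence of signal pairs. Let $P$ be the measure on states, and let $P^\theta$ and $E^\theta$ be probability and expectation given $\theta$. We also write $\theta$ for the event that the parameter is $\theta$.

### 2.2 Common Belief

For an event $F$, let $B_t^q(F)$ be the set of states at which, for both $n$, the history $h_{nt}$ has positive probability and $P(F\mid h_{nt})>q$. The event that $F$ is *common $q$-belief* at time $t$ is
$$C_t^q(F)=\bigcap_{k\ge1}[B_t^q]^k(F).$$

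**Definition 1 (Common Learning)** *The agents commonly learn $\Theta$ if, for every $\theta\in\Theta$ and $q\in(0,1)$, we have $P^\theta(C_t^q(\theta))\ge q$ for all sufficiently large $t$.*

An event $F$ is *$q$-evident* at time $t$ if $F\subset B_t^q(F)$. We use the easy half of Monderer and Samet's (1989) characterization of common belief:
$$F\subset\theta\ \text{ and }\ F\subset B_t^q(F)\quad\Longrightarrow\quad F\subset C_t^q(\theta).\tag{1}$$
This follows by induction from $k=0$. Since $B_t^q$ is monotone, $F\subset[B_t^q]^k(\theta)$ implies $F\subset B_t^q(F)\subset[B_t^q]^{k+1}(\theta)$.

### 2.3 Two Polar Cases

Suppose an agent's signal frequencies are within $\delta$ of their probabilities under $\theta$. Why should she believe the same of the other agent's? If signals are perfectly correlated, she knows it. If they are independent, she expects the other's frequencies to be well inside the bound.

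In general neither reason is available. Let agent 1's signal be uniform on the integers modulo 5, and let agent 2's be equally likely to match it or to exceed it by one. Suppose agent 1 sees an excess frequency $\delta$ of signal 0 and a shortfall $\delta$ of signal 2. She then expects agent 2 to see excesses $\delta/2$ of signals 0 and 1, and shortfalls $\delta/2$ of signals 2 and 3. She is uncertain about his frequencies, yet in variation distance her forecast is no closer to uniform than her own sample is.

The next section shows that, after a change of basis, one of the two reasons applies to every coordinate.

## 3 Proof of Common Learning

### 3.1 Assumptions

**Assumption 1 (Finite Signals)** *The sets $X_1$ and $X_2$ are finite. Given $\theta$, the pairs $(x_{1t},x_{2t})$ are independent across periods, with a common distribution $\pi_\theta$.*

For $i\in X_n$, let $\phi_\theta(i)$ be the marginal probability under $\pi_\theta$ that agent $n$ observes $i$.

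**Assumption 2 (Identification)** *For each agent $n$ and all $\theta\ne\theta'$, there is an $i\in X_n$ with $\phi_\theta(i)\neq\phi_{\theta'}(i)$.*

These are Assumptions 2 and 3.1 of CEMS (2006). We do not need their Assumption 3.2, that the marginals have full support.

### 3.2 Preliminary Results: One Coordinate at a Time

Fix $\theta$, and let $(y_1,y_2)$ denote a single draw from $\pi_\theta$. Let $S_n=\{i\in X_n:\phi_\theta(i)>0\}$ and $S=S_1\cup S_2$. Call a history $h_{nt}$ *possible* if all its signals lie in $S_n$. Under $P^\theta$, histories are possible with probability one.

On functions $u:S\to\mathbf R$, define an inner product and an operator by
$$\langle u,v\rangle=\sum_{i\in S}\phi_\theta(i)u(i)v(i),\qquad (Mu)(i)=E^\theta[u(y_{n'})\mid y_n=i]\quad\text{for }i\in S_n.$$
The expression
$$\langle u,Mv\rangle=E^\theta[u(y_1)v(y_2)+u(y_2)v(y_1)]$$
is symmetric in $u$ and $v$. By the spectral theorem for symmetric matrices, $\mathbf R^S$ has a basis $u_1,\dots,u_K$ of eigenfunctions of $M$, with real eigenvalues.

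At a possible history with $t\geq1$, agent $n$ can compute the deviation of the sample average of $u$ from its mean,
$$D_{nt}(u)=\frac1t\sum_{s<t}u(x_{ns})-E^\theta[u(y_n)].$$
This is linear in $u$. For $\delta>0$, her typical histories form the event
$$A_{nt}=\{h_{nt}\text{ is possible and }|D_{nt}(u_k)|\le\delta\text{ for }k=1,\dots,K\}.$$

**Predicting the other agent**

**Lemma 1** *Let $u$ be an eigenfunction of $M$ and let $\delta>0$. There is a constant $c$ such that, for both $n$, all $t\ge1$, and every possible history with $|D_{nt}(u)|\le\delta$,*
$$P^\theta\big(|D_{n't}(u)|>\delta\mid h_{nt}\big)\le c/t.$$

**Proof:** Let $Mu=\lambda u$. The forecast error $e_n=u(y_{n'})-\lambda u(y_n)$ then satisfies $E^\theta[e_n\mid y_n]=0$. In particular $E^\theta[u(y_{n'})]=\lambda E^\theta[u(y_n)]$, so
$$D_{n't}(u)=\lambda D_{nt}(u)+\bar e,\qquad\text{where }\ \bar e=\frac1t\sum_{s<t}\big(u(x_{n's})-\lambda u(x_{ns})\big).\tag{2}$$
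It also follows that $E^\theta[u(y_{n'})^2]=\lambda^2E^\theta[u(y_n)^2]+E^\theta[e_n^2]$. Summing over the two agents gives
$$E^\theta[e_1^2]+E^\theta[e_2^2]=(1-\lambda^2)\langle u,u\rangle,\tag{3}$$
and hence $|\lambda|\le1$.

If $|\lambda|=1$, the errors vanish almost surely by (3). Then (2) gives $|D_{n't}(u)|=|D_{nt}(u)|\le\delta$, and we can take $c=0$.

If $|\lambda|<1$, then by (2) the event $|D_{n't}(u)|>\delta$ requires $|\bar e|>(1-|\lambda|)\delta$. Given $\theta$ and $h_{nt}$, the $t$ summands of $\bar e$ are independent, because signal pairs are independent across periods. Each has mean zero and variance at most $\sigma^2=\max_{i\in S}u(i)^2$. Chebyshev's inequality gives the result with $c=\sigma^2/((1-|\lambda|)\delta)^2$. ∎

**Learning the parameter**

The second lemma is a routine likelihood bound. We use the square root of the likelihood ratio, whose mean is Bhattacharyya's (1943) coefficient, so that zero probabilities need no separate treatment.

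**Lemma 2** *There are $\delta>0$ and $\rho\in(0,1)$ such that, for both $n$ and all $t\ge1$, we have $P(\theta\mid h_{nt})\ge1-\rho^{2t}/p^\theta$ on $A_{nt}$.*

**Proof:** For $\theta'\ne\theta$, define $w_{\theta'}=\sqrt{\phi_{\theta'}/\phi_\theta}$ on $S$. By Assumption 2,
$$E^\theta[w_{\theta'}(y_n)]=\sum_{i\in X_n}\sqrt{\phi_\theta(i)\phi_{\theta'}(i)}<\sum_{i\in X_n}\frac{\phi_\theta(i)+\phi_{\theta'}(i)}2=1.\tag{4}$$
Write $w_{\theta'}=\sum_ka_{\theta'k}u_k$. On $A_{nt}$, linearity of $D_{nt}$ gives
$$\frac1t\sum_{s<t}w_{\theta'}(x_{ns})\le E^\theta[w_{\theta'}(y_n)]+\delta\sum_k|a_{\theta'k}|.\tag{5}$$
There are finitely many pairs $(n,\theta')$, so we can choose $\delta>0$ and $\rho\in(0,1)$ such that the right side is at most $\rho$ for all of them. Bayes' rule and the inequality of arithmetic and geometric means then give
$$P(\theta'\mid h_{nt})\le\frac{p^{\theta'}}{p^\theta}\prod_{s<t}w_{\theta'}(x_{ns})^2\le\frac{p^{\theta'}}{p^\theta}\rho^{2t}.$$
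Summing over $\theta'\ne\theta$ completes the proof. ∎

### 3.3 The Main Result

**Proposition 1 (Cripps, Ely, Mailath and Samuelson)** *Assumptions 1 and 2 imply common learning of $\Theta$.*

**Proof:** Fix $\theta$ and $q\in(0,1)$. Take $\delta$ and $\rho$ from Lemma 2, and let
$$F_t=\theta\cap A_{1t}\cap A_{2t}.$$
Apply Lemma 1 to each of $u_1,\dots,u_K$ and let $C$ be the sum of the constants. A union bound gives $P^\theta(A_{n't}\mid h_{nt})\ge1-C/t$ on $A_{nt}$. Hence, on $A_{nt}$,
$$P(F_t\mid h_{nt})=P(\theta\mid h_{nt})\,P^\theta(A_{n't}\mid h_{nt})\ge1-\frac{\rho^{2t}}{p^\theta}-\frac Ct.$$
For large $t$ the right side exceeds $q$. Then $F_t$ is $q$-evident, and $F_t\subset C_t^q(\theta)$ by (1). Finally, $P^\theta(F_t)\to1$ by the weak law of large numbers, applied to the $2K$ deviations $D_{nt}(u_k)$. ∎

## 4 An Extension to Infinite Signal Sets

CEMS (2008) show that common learning can fail when signal sets are countably infinite. The proof above survives if the dependence between the signals is bounded.

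**Proposition 2** *Let Assumptions 1 and 2 hold, except that $X_1$ and $X_2$ may be countably infinite. Suppose there is a constant $L$ such that*
$$\pi_\theta(i,j)\le L\,\phi_\theta(i)\phi_\theta(j)\qquad\text{for all }\theta\in\Theta,\ i\in X_1,\ j\in X_2.\tag{6}$$
*Then the agents commonly learn $\Theta$.*

Independent signals satisfy (6) with $L=1$. Condition (6) also holds whenever just one signal set, say $X_1$, is finite. Since $\pi_\theta(i,j)\le\phi_\theta(j)$, we can take $1/L$ to be the smallest positive value of $\phi_\theta(i)$ over $\theta\in\Theta$ and $i\in X_1$.

**Proof:** Fix $\theta$ and work in the Hilbert space of functions on $S$ with $\|u\|^2=\langle u,u\rangle<\infty$. By (6),
$$E^\theta[u(y_{n'})^2\mid y_n=i]\le L\|u\|^2\qquad\text{for all }i\in S_n.\tag{7}$$
In the orthonormal basis of normalized indicator functions, $M$ is a symmetric matrix whose squared entries sum to
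$$2\sum_{i\in S_1,\,j\in S_2}\frac{\pi_\theta(i,j)^2}{\phi_\theta(i)\phi_\theta(j)}\le2L.$$
A symmetric matrix with square-summable entries defines a compact self-adjoint operator, and such an operator has an orthonormal basis of eigenfunctions $u_1,u_2,\dots$ (Reed and Simon (1980, Theorems VI.16 and VI.22)). By (7), the proof of Lemma 1 applies to each of them with $\sigma^2=L$.

Each $w_{\theta'}$ has $\|w_{\theta'}\|^2\le2$ and still satisfies (4). Choose $\eta\in(0,1/3)$, then $K$, then $\delta>0$, so that for both $n$ and all $\theta'\ne\theta$,
$$E^\theta[w_{\theta'}(y_n)]\le1-3\eta,\qquad \sqrt L\,\|r_{\theta'}\|\le\frac\eta4,\qquad\delta\sum_{k\le K}|a_{\theta'k}|\le\eta,$$
where $a_{\theta'k}=\langle w_{\theta'},u_k\rangle$ and $r_{\theta'}=w_{\theta'}-\sum_{k\le K}a_{\theta'k}u_k$. Add to the definition of $A_{nt}$ the finitely many conditions $|D_{nt}(r_{\theta'})|\le\eta$. On $A_{nt}$ the left side of (5) is now at most $1-\eta$, so Lemma 2 holds with $\rho=1-\eta$.

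It remains to show that each agent believes the other satisfies the added conditions. Condition on $\theta$ and any possible history $h_{nt}$. By (7), the independent variables $r_{\theta'}(x_{n's})$, $s<t$, have second moments at most $\eta^2/16$, and hence means at most $\eta/4$ in absolute value. Averaging over histories gives $|E^\theta[r_{\theta'}(y_{n'})]|\le\eta/4$ as well. Thus $D_{n't}(r_{\theta'})$ has conditional mean at most $\eta/2$ in absolute value and conditional variance at most $\eta^2/(16t)$. By Chebyshev's inequality,
$$P^\theta\big(|D_{n't}(r_{\theta'})|>\eta\mid h_{nt}\big)\le\frac1{4t}.$$
The proof of Proposition 1 now applies with $C+|\Theta|/4$ in place of $C$. The law of large numbers still gives $P^\theta(F_t)\to1$, because $F_t$ restricts finitely many averages of square-integrable variables. ∎
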